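# Learning Bayes-Optimal Rankings via Direct Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct loss minimization trains a network by following the gradient of the evaluation metric itself. The metric is not convex, and the method is run with a perturbation that does not vanish, so it has been unclear what it converges to. In this paper we give a global answer for average precision (AP). For generic data in dimension two or more, the expected AP loss has no stationary points in the space of scoring functions except the best ranking and the worst one. The 0-1 loss, on the same data, can have exponentially many local minima. We then analyze the stochastic algorithm with constant step size, constant perturbation and a small amount of training noise. If the output layer can express some optimal ranking, the positive update anneals itself and comes arbitrarily close to the Bayes-optimal AP. For a latent Gaussian model the number of steps is polynomial and does not depend on the dimension. The negative update shrinks the output layer to zero, turns into the perceptron, and stays a constant away from the optimum.

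## 1. Introduction

Retrieval and detection systems are judged by average precision, which depends on the scores of a network only through their order. On a finite sample this metric is *piecewise constant*, and in expectation it is *non-convex*, even as a function of the scores. A method that optimizes it directly thus appears to risk local optima that cross-entropy training never meets.

Existing guarantees do not rule this out. Stochastic methods for smoothed AP objectives are known to reach stationary points (Qi et al., 2021; Wang et al., 2022). Global statements assume a Polyak–Łojasiewicz inequality (Wen et al., 2022), or a linear model and separable data (Chen et al., 2020). For LambdaRank, local optimality has been tested empirically (Donmez et al., 2009).

Direct loss minimization was introduced by McAllester et al. (2010), and was extended to deep networks and AP by Song et al. (2016). It compares ordinary inference with inference perturbed by $\epsilon$ times the loss. As $\epsilon\to0$, from either side, the expected update tends to the gradient of the expected loss. Statistical guarantees are available for global minimizers of the associated objectives (McAllester & Keshet, 2011; Huang & Gupta, 2024), but they do not say whether the algorithm finds one. Song et al. also made two observations that the gradient identity cannot explain. The method worked for AP but not for the 0-1 loss, and it worked for positive $\epsilon$ but not for negative $\epsilon$.

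In this paper we show that the non-convexity of AP is generically harmless, for a topological reason. We use this to prove that the positive update converges globally without sending $\epsilon$ to zero, and we prove that the negative update does not. To our knowledge this is the first global guarantee for gradient-based optimization of AP with non-linear scorers and noisy labels in which gradient dominance is proved and not assumed.

## 2. Global Optimality for Average Precision

In this section we study the expected AP loss as a function of the scorer. Our first main result identifies its stationary points.

An item is a pair $(x,y)$ with $x\sim\mu$ on $\mathcal X\subseteq\mathbb R^d$ and $y\in\{0,1\}$. Let $\eta(x)=\Pr(y=1\mid x)$. A batch consists of $n\ge2$ independent items, with positives $\mathcal P$ and negatives $\mathcal N$. The loss of a ranking $\pi$ is
$$L(\pi)=1-\frac1{|\mathcal P|}\sum_{i\in\mathcal P}\frac{\#\{\text{positives ranked at or above } i\}}{\text{rank of } i},$$
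with $L=0$ if a class is absent. Independence matters here. For dependent labels, even finding the best ranking for a known distribution is NP-hard (Luo et al., 2026).

Given a scorer $f$ and $\sigma\ge0$, we sort the batch by $f(x_i)+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussians and ties are broken at random. Let $R_\sigma(f)$ be the expected loss, so that $R=R_0$ is the task loss. Put $R^*=R(\eta)$ and $R^\dagger=R(-\eta)$. By Lemma 1 below, these are the smallest and the largest possible values.

For independent $x,x'\sim\mu$ we write $\Delta f=f(x)-f(x')$. A *Bayes scorer* is a bounded Lipschitz function $f^*$ such that $\Delta f^*>0$ whenever $\Delta\eta>0$. We fix one and set $W=\Delta\eta\,\Delta f^*\ge0$.

We assume that the data satisfy one of the following conditions. In (a) and (b), $\mathcal X$ is open and $\mu$ has a positive continuous density on it.

- **(a) Generic relevance.** $\mathcal X$ is connected, $\eta$ is continuous with null level sets, and $\mathcal X$ stays connected when the local extrema of $\eta$ are removed.
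- **(b) Flipped labels.** $\mathcal X$ is the union of two disjoint connected open sets $\mathcal X_0,\mathcal X_1$, on which $\eta$ takes constant values $0<\eta_0<\eta_1<1$.
- **(c) Latent Gaussian model.** $x=G(Z)$, where $Z$ is a standard Gaussian vector and $G$ is 1-Lipschitz. Further, $\eta(G(Z))$ is a strictly increasing function of $Z_1$, and $W\ge\lambda(\Phi(Z_1)-\Phi(Z_1'))^2$ for some $\lambda>0$. Here $\Phi$ is the Gaussian distribution function.

On a connected domain of dimension $d\ge2$, condition (a) holds for every $C^1$ function $\eta$ with isolated critical points. Such an $\eta$ may have any number of peaks and valleys.

**Theorem 1 (Loss Landscape Theorem).** *For every $\delta>0$ there is $\kappa>0$ with the following property. If $\sigma\ge0$, $f$ is $\Lambda$-Lipschitz, and $R^*+\delta\le R_\sigma(f)\le R^\dagger-\delta$, then*
$$\liminf_{t\downarrow0}\frac{R_\sigma(f)-R_\sigma(f+tf^*)}{t}\ \ge\ \frac{\kappa}{\Lambda+\sigma}.$$
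*In case (c) one can take $\kappa=c\lambda\delta^5/n^{11}$, with an absolute constant $c>0$.*

*Proof.* All proofs are given in the supplementary material. ∎

Consider a Lipschitz network of any depth, at parameters where its last hidden layer spans a Bayes scorer. By Theorem 1, these parameters are stationary for the task loss only if they give the best ranking or the worst one.

Two lemmas lead to the theorem. Let $s(x,x')$ be the probability that $x$ is ranked above $x'$, let $\Omega=\{\Delta\eta>0\}$, and define
$$e_\sigma(f)=\mathbb E[(\Delta\eta)_+(1-s)],\qquad \operatorname{dis}_\sigma(f)=\mathbb E[1-s\mid\Omega].$$
For $\sigma>0$, let $k(t)=e^{-t^2/4\sigma^2}/(2\sqrt\pi\sigma)$ be the density of $\sigma(\xi_1-\xi_2)$.

**Lemma 1.** *For all $f$ and $\sigma\ge0$,*
$$\frac{e_\sigma(f)}{2n}\le R_\sigma(f)-R^*\le\frac{n^2}{2}e_\sigma(f).\tag{1}$$
*The same bounds hold for $R^\dagger-R_\sigma(f)$ with $s$ in place of $1-s$. For $\sigma>0$ there is a function $\omega(x,x')\in[\frac1{4n},\frac{n^2}4]$, depending on $f$ and $\sigma$, such that for all bounded $u$,*
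$$-\frac{d}{dt}R_\sigma(f+tu)\Big|_{t=0}=\mathbb E[\omega\,\Delta\eta\,\Delta u\,k(\Delta f)].\tag{2}$$

Eq. (1) is a quantitative form of the probability ranking principle (Robertson, 1977). For $u=f^*$ the integrand in Eq. (2) is non-negative. Testing an update against the optimal direction is a classical device, used for noisy linear models by Kalai & Sastry (2009) and Diakonikolas et al. (2020). The difficulty for non-linear scorers is that the integrand only sees nearly tied pairs. The next lemma shows that these pairs suffice.

**Lemma 2.** *For every $\delta\in(0,\frac12]$ there is $I(\delta)>0$ such that*
$$(\Lambda+\sigma)\,\mathbb E[Wk(\Delta f)]\ge I(\delta)$$
*whenever $\sigma>0$, $f$ is $\Lambda$-Lipschitz, and $\delta\le\operatorname{dis}_\sigma(f)\le1-\delta$. In case (c), $I(\delta)\ge c\lambda\delta^5$.*

The idea in case (a) is as follows. At a stationary point, tied items have equal relevance, so $\eta$ is a function of the score. If this function changed direction, a whole level surface of the score would consist of local extrema of $\eta$, and that surface would disconnect the domain.

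The topological condition cannot be dropped. Suppose $\eta$ is a smooth function of the first coordinate of the unit square that rises and then falls, and let $f$ be that coordinate. A perturbation of size $t$ reorders an $O(t)$ fraction of the pairs, each with $|\Delta\eta|=O(t)$. So $f$ is stationary, although it is neither best nor worst.

## 3. Global Convergence for Neural Networks

We now turn to the algorithm as it is run, with one batch per step and a fixed $\epsilon$. The network has parameters $w=(a,v)$, a last hidden layer $\psi(x,v)$, and a linear output layer $a$. During training its scores are
$$z_i=\langle a,\psi(x_i,v)\rangle+\sigma\|a\|\xi_i,\qquad 0<\sigma\le1.\tag{3}$$
They have the same distribution as if Gaussian noise were added to the last hidden layer. Score noise is familiar in ranking (Taylor et al., 2008). Here it replaces the regularity conditions of the loss gradient theorem, and it is removed at test time. We write $f=\langle a,\psi(\cdot,v)\rangle/\|a\|$ for the normalized scorer and start from $\|a_0\|=1$.

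Let $\pi_{ij}=1$ if $\pi$ ranks $i$ above $j$, and $\pi_{ij}=-1$ otherwise. As in Song et al. (2016), a ranking receives the score
$$F(\pi,z)=\frac1{|\mathcal P||\mathcal N|}\sum_{i\in\mathcal P,\,j\in\mathcal N}\pi_{ij}(z_i-z_j),$$
with $F=0$ if a class is absent. Their algorithm is shown in Fig. 1. We absorb the sign of the update into $\epsilon\ne0$.

> **Algorithm: Direct Loss Minimization for AP**
>
> For $t=0,\dots,T-1$:
> 1. Draw a fresh batch and compute the scores in Eq. (3).
> 2. Sort them to get $\pi_z$, and find $\pi_{\rm direct}\in\arg\max_\pi F(\pi,z)+\epsilon L(\pi)$.
> 3. Set $g=\frac1\epsilon\big(\nabla_wF(\pi_{\rm direct},z)-\nabla_wF(\pi_z,z)\big)$.
> 4. Update $w\leftarrow w-\gamma g$.

*Figure 1. The algorithm of Song et al. (2016), with constant $\epsilon$ and $\gamma$.*

This is stochastic gradient descent on a ramp loss (McAllester & Keshet, 2011), namely $J(w)=\mathbb E\,\ell_\epsilon(z)$ with
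$$\ell_\epsilon(z)=\tfrac1\epsilon\Big(\max_\pi[F(\pi,z)+\epsilon L(\pi)]-\max_\pi F(\pi,z)\Big).$$

**Network assumption.** There are $K\ge\max\{1,\sup|f^*|\}$ and $\zeta\ge0$ such that, for all $v$:

- $\|\psi\|\le1$, $\psi$ is $K$-Lipschitz in $x$, and its first two derivatives in $v$ have operator norm at most $K$;
- some $a^*$ with $\|a^*\|\le K$ satisfies $\|\langle a^*,\psi(\cdot,v)\rangle-f^*\|_{L^2(\mu)}\le\zeta$.

The second item separates the non-convexity of the metric, which is our subject, from that of the network. It asks only for *some* scorer with the optimal order. The corresponding guarantee for cross-entropy asks for the log-odds.

The two signs differ in how they change the scale of the scores. Let $g^a$ be the output-layer part of $g$, and let $\alpha=\mathbb E\min\{\eta,1-\eta\}$, which is positive in all three cases. Define
$$h=\frac{\epsilon}{\|a\|},\qquad D=\frac{F(\pi_z,z)-F(\pi_{\rm direct},z)}{|\epsilon|}.$$
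We call $h$ the *effective perturbation*.

**Lemma 3.** *We have $0\le D\le1$ and*
$$\|a-\gamma g^a\|^2=\|a\|^2+2\gamma\operatorname{sign}(\epsilon)D+\gamma^2\|g^a\|^2,\tag{4}$$
$$\frac{\alpha^4\sigma^3}{7200\,n^{10}}\min\{|h|,|h|^{-1}\}\le\mathbb ED\le\frac{n^4|h|}{\sigma}.\tag{5}$$
*If $\epsilon>0$, then also $0\le J(w)-R_\sigma(f)\le n^4h/\sigma$.*

Eq. (4) is an instance of Euler's identity, a standard tool for homogeneous networks (Lyu & Li, 2020). It is also known that the two signs bound the loss from opposite sides (Scellier et al., 2023; Huang & Gupta, 2024). Lemma 3 turns this into a statement about the dynamics: the positive update drives $h$ to zero, while the negative update drives $|h|$ to infinity.

Below, $S=\gamma T$ is the total training time.

**Theorem 2 (Global Convergence Theorem).** *Let $\delta\in(0,\frac12)$. There is $\sigma_0>0$, depending only on $\delta,n,K$ and the data, such that the following holds for every $\epsilon>0$, $0<\sigma\le\sigma_0$ and $\zeta\le\sigma\sigma_0$. Suppose that*
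$$J(w_0)\le R^\dagger-\delta.\tag{6}$$
*If $S\ge S_0$ and $\gamma\le\gamma_0(S)$, then with probability at least $1-\delta$ the last iterate satisfies*
$$\max\{R(f_T),R_\sigma(f_T)\}\le R^*+\delta .$$
*In case (c), $1/\sigma_0$ is polynomial in $n,K,1/\lambda,1/\delta$. The number of steps needed is polynomial in these quantities and in $1/\alpha,1/\sigma,\epsilon,1/\epsilon$. It does not otherwise depend on the dimension or on the number of parameters.*

Eq. (6) keeps the start away from the worst ranking. If $f_0(x)$ has no atoms, then $J(w_0)\to R(f_0)$ as $\epsilon,\sigma\to0$. So if $R(f_0)<R^\dagger$, a single choice of $\epsilon$ works for all small $\delta$. The proof shows that the effective perturbation then decays like $S^{-1/3}$ by itself.

The network assumption holds for any smooth deep network with bounded hidden weights, provided some frozen units in its last hidden layer span a Bayes scorer. For wide networks no units need to be frozen.

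**Corollary 1.** *Let $\mathcal X$ be bounded, let $\bar x=(x,1)$, and let $\psi_j(x,v)=\chi(\langle v_j,\bar x\rangle)/\sqrt m$ for $j\le m$, where $|\chi|,|\chi'|,|\chi''|\le1$. Initialize the $v_j$ independently from a law $\nu$ with finite second moment, and train all weights. Suppose that $f^*(x)=\mathbb E_{v\sim\nu}[\beta(v)\chi(\langle v,\bar x\rangle)]$ for some $\beta\in L^2(\nu)$. Then for all $\epsilon>0$ and $\delta\in(0,\frac12)$ there are $\sigma,\gamma,T$ such that, for all large $m$, the probability that Eq. (6) holds and $R(f_T)>R^*+\delta$ is at most $3\delta$.*

For example, take $\chi=\cos$, uniform phases, and frequencies with density proportional to $(1+\|\cdot\|)^{-d-3}$. Fourier inversion gives the required representation for every function that extends smoothly to $\mathbb R^d$. Taking $f^*=\eta$, the corollary covers *every* such $\eta$ satisfying (a).

The negative update fails, even if it is started at the optimum.

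**Theorem 3 (Collapse Theorem).** *Assume (a) or (c), and suppose that $a^*$ does not depend on $v$. There are $c_0,\sigma_1>0$, depending only on $n,K$ and the data, such that the following holds for every $\epsilon<0$, $0<\sigma\le\sigma_1$, $\zeta\le\sigma_1$ and $w_0$. If $S$ is large enough and $\gamma\le\gamma_1(S)$, then*
$$\frac1T\sum_{t<T}\mathbb ER_\sigma(f_t)\ge R^*+c_0 .$$

The gap $c_0$ does not shrink with $\epsilon$, $\sigma$ or $\gamma$. For frozen finite-dimensional features, no non-zero combination of which has an atom, compactness of the unit sphere gives $R_\sigma\to R$ uniformly as $\sigma\to0$. The theorem then holds for $R$ as well, with gap $c_0/2$.

## 4. Relation to Experimental Findings

We report no new experiments. Those of Song et al. (2016) use ReLU networks and finite training sets, so our theorems do not cover them exactly. They do supply a mechanism for each of the following observations.

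**Choice of task loss:** Direct minimization of the 0-1 loss performed poorly, and Theorem 1 is indeed false for that loss. Let $\eta$ be Lipschitz, and let $\{\eta>\frac12\}$ have $j$ components at positive distance from each other. Choose any subset of them. Subtract from $\eta-\frac12$ a non-negative Lipschitz function that equals 1 on the chosen components and 0 on the other components. The resulting classifier is Bayes-optimal except on the chosen components, where its score is at most $-\frac12$. No uniformly small perturbation improves it. This gives $2^j$ local minima, on data that may satisfy (a).

**Sign of the update:** Song et al. suggested that the negative update behaves like the perceptron and suffers on noisy data. The proof of Theorem 3 shows that it *equals* the perceptron update on all but a vanishing fraction of the steps. The gap $c_0$ comes from pairs whose labels contradict the Bayes order.

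**Label noise:** Flipping the two classes at rates that sum to less than one applies an increasing affine map to $\eta$. This preserves the Bayes scorers and multiplies $e_0$ by a positive constant. By Eq. (1), training on noisy labels therefore also approaches the optimal clean AP.

**Mini-batches:** The batch AP was used in place of the overall AP. In our setting every $n\ge2$ leads to the overall optimum. Let $p=\mathbb E\eta$, and let $V(q)\le q$ be the probability that an item is positive and lies in the top fraction $q$. The population AP is
$$\frac1p\int_0^1\frac{V}{q}\,dV=\frac p2+\frac1{2p}\int_0^1\frac{V^2}{q^2}\,dq.$$
The optimal curve satisfies $V^*\ge V$ and $\int(V^*-V)\,dq=e_0(f)$. Splitting the integral at $q=\sqrt{e_0(f)}$ bounds the excess population loss by $2\sqrt{e_0(f)}/p$.

## 5. Conclusion

We have shown that the expected AP loss generically has no stationary points between the best and the worst ranking. With a fixed perturbation, positive direct loss minimization reaches the best ranking, and the negative version does not. The guarantees require independent items, an output layer that can express an optimal ranking, and some training noise. The rates are explicit only in the latent Gaussian model, and we have not optimized their exponents. It remains open whether the noise can be removed, and whether the required features can be learned by narrow networks.

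---

# Supplementary Material

## A. Proof of Lemma 1

Suppose a positive and a negative occupy ranks $r$ and $r+1$, with $b$ positives above them. Putting the positive first lowers $L$ by
$$\frac{b+1}{|\mathcal P|\,r(r+1)}\in\Big[n^{-3},\tfrac12\Big].\tag{7}$$
This amount does not depend on which of the two items is the positive one.

Now condition on the inputs, and write $\eta_i=\eta(x_i)$. The labels are independent, and
$$\Pr(y_i=1,y_j=0)-\Pr(y_i=0,y_j=1)=\eta_i-\eta_j.$$
Hence moving $i$ above an adjacent item $j$ lowers the expected loss by $(\eta_i-\eta_j)\lambda_{ij}$. Here $\lambda_{ij}\in[n^{-3},\frac12]$ is the mean of (7) over the other labels.

Sort any ranking into decreasing order of $\eta$ by adjacent swaps. Each inverted pair is swapped exactly once, and all sorted rankings have the same expected loss. The expected sum of $|\eta_i-\eta_j|$ over the inverted pairs is $n(n-1)e_\sigma(f)$. This gives Eq. (1). Sorting into increasing order gives the bounds for $R^\dagger$.

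For Eq. (2), the expected loss given the inputs and the noisy scores $z$ is constant on each chamber cut out by the hyperplanes $z_i=z_j$. It drops by $(\eta_i-\eta_j)\lambda_{ij}$ when $z_i-z_j$ turns positive. Differentiate the Gaussian density of $z$ in $t$, and apply the divergence theorem on each chamber. Given the inputs, the negative derivative is
$$\sum_{i<j}(\eta_i-\eta_j)\big(u(x_i)-u(x_j)\big)\,k\big(f(x_i)-f(x_j)\big)\,\mathbb E[\lambda_{ij}\mid z_i=z_j].$$
This is bounded, so we may average over the inputs. By exchangeability, Eq. (2) holds with
$$\omega(x,x')=\tbinom n2\,\mathbb E[\lambda_{12}\mid x_1=x,\ x_2=x',\ z_1=z_2].\qquad∎$$

## B. Proof of Lemma 2

Write $M=\mathbb E[Wk(\Delta f)]$. Since $s=\Phi(\Delta f/(\sqrt2\sigma))$, its gradient in $(x,x')$ has norm at most $\sqrt2\Lambda k(\Delta f)$ almost everywhere. The bound $\Phi(-t)\le\frac12e^{-t^2/2}$ for $t\ge0$ gives $\min\{s,1-s\}\le\sqrt\pi\sigma k(\Delta f)$. Therefore
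$$\mathbb E\big[W\big(\|\nabla s\|+\min\{s,1-s\}\big)\big]\le2(\Lambda+\sigma)M.\tag{8}$$

### Cases (a) and (b)

Suppose the lemma fails. Then there is a sequence of functions $s_j$ of this form, with $\mathbb E[1-s_j\mid\Omega]\in[\delta,1-\delta]$, for which the left side of Eq. (8) tends to zero.

Let $U=\{\Delta\eta\ne0\}$, which is open. On any ball with closure in $U$, both $W$ and the density are bounded below. By the $L^1$ Poincaré inequality, a subsequence of $s_j$ converges in $L^1$ on this ball to a constant, and by Eq. (8) the constant is 0 or 1.

Cover $U$ by countably many such balls and take a diagonal subsequence. Its limit is a locally constant function $s:U\to\{0,1\}$ with $\mathbb E[1-s\mid\Omega]\in[\delta,1-\delta]$. We reach a contradiction by showing that $s$ is almost everywhere constant on $\Omega$.

In case (b) this is immediate, because $\Omega=\mathcal X_1\times\mathcal X_0$ is connected. In case (a) the set $\Omega$ can be disconnected, and we use the fact that $s$ comes from rankings.

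*Step 1: $s$ is an order.* Each $s_j$ satisfies
$$s_j(x,x')+s_j(x',x)=1,\qquad s_j(x,x')+s_j(x',x'')+s_j(x'',x)\le2,$$
the latter because a ranking has no cycles. Both relations pass to $s$ almost everywhere. By local constancy they hold at all points with distinct values of $\eta$. On such points $s$ is therefore antisymmetric and transitive.

*Step 2: its rank function is continuous.* Define $\rho(x)=\int s(x,x')\,d\mu(x')$. The level sets of $\eta$ are null and $s$ is locally constant, so $\rho$ is well defined, and it is continuous by dominated convergence. Transitivity gives
$$s(x,x')=1\ \Longrightarrow\ \rho(x)\ge\rho(x').\tag{9}$$
Any three points with distinct values of $\eta$ can be named so that $s(x,x'')=s(x'',x')=1$. Then $s(x,\cdot)\ge s(x',\cdot)$ almost everywhere, with strict inequality near $x''$. So $\rho(x)>\rho(x')$.

It follows that each level set of $\rho$ lies in at most two level sets of $\eta$. It is thus null and has empty interior. In particular, the interior $Q$ of the range of $\rho$ is a non-empty interval, and $\rho(x)\in Q$ almost surely.

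*Step 3: $\eta$ is a continuous function of $\rho$.* Fix $q\in Q$. The closures in $\mathcal X$ of $\{\rho>q\}$ and $\{\rho<q\}$ are non-empty and cover the connected set $\mathcal X$. They therefore share a point $x_q$.

Suppose that $\rho(x)=q$ but $\eta(x)\ne\eta(x_q)$. Then $s(x,\cdot)$ is constant near $x_q$. By Eq. (9), either $\rho\le q$ near $x_q$ or $\rho\ge q$ near $x_q$, contrary to the choice of $x_q$. Hence $\eta=\varphi\circ\rho$ on $\rho^{-1}(Q)$, where $\varphi(q)=\eta(x_q)$.

To see that $\varphi$ is continuous at $q$, choose a compact path on which $\rho$ takes all values near $q$. If $q_j\to q$, pick points $x_j$ on the path with $\rho(x_j)=q_j$. Every limit point of this sequence has $\rho=q$, so $\varphi(q_j)=\eta(x_j)\to\varphi(q)$.

*Step 4: $\varphi$ is strictly monotone.* Let $E$ be the set of local extrema of $\eta$. A function on $\mathcal X$ has at most countably many local extreme values, so $E$ is null and $\mathcal X\setminus E$ is dense.

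If $\varphi$ had a local extremum at $q\in Q$, then $\{\rho=q\}\subseteq E$. The open sets $\{\rho>q\}$ and $\{\rho<q\}$ would then disconnect $\mathcal X\setminus E$, contradicting (a). A continuous function on an open interval with no local extremum is strictly monotone.

Consequently $\Delta\rho$ has one strict sign almost everywhere on $\Omega$. By Eq. (9), $s$ is almost everywhere constant there.

### Case (c)

We regard $s$ as a function of $(Z,Z')$. Eq. (8) still holds, because $f\circ G$ is $\Lambda$-Lipschitz.

We use the following published fact. If a standard Gaussian vector is conditioned on an open convex set, then every Lipschitz function $s$ satisfies
$$\mathbb E|s-\mathbb Es|\le\sqrt{\pi/2}\;\mathbb E\|\nabla s\|.$$
For the Gaussian itself this is due to Maurey and Pisier (Pisier, 1986). The conditioned law is the image of the Gaussian under a 1-Lipschitz map (Caffarelli, 2000).

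Choose $\vartheta>1$ with $\Phi(-\vartheta)=\delta/16$. Consider the convex set
$$H=\{|Z_1|<\vartheta,\ |Z_1'|<\vartheta,\ Z_1-Z_1'>\delta/4\}\subseteq\Omega.$$
Then $\Pr(H\mid\Omega)\ge1-\delta/2$. Hence $\Pr(H)\ge3/8$, and $\bar s=\mathbb E[s\mid H]$ lies in $[\delta/2,1-\delta/2]$.

The Gaussian density is at least $\delta/16$ on $[-\vartheta,\vartheta]$, so $W\ge\lambda\delta^4/4096$ on $H$. Therefore
$$\frac\delta2\le\mathbb E\big[\min\{s,1-s\}+|s-\bar s|\ \big|\ H\big]\le\sqrt{\frac\pi2}\cdot\frac83\cdot\frac{4096}{\lambda\delta^4}\cdot2(\Lambda+\sigma)M.\qquad∎$$

## C. Proof of Theorem 1

By Lemma 1 and $\Pr(\Omega)\le\frac12$, the hypothesis implies
$$4\delta/n^2\le\operatorname{dis}_\sigma(f)\le1-4\delta/n^2.$$
Set $\kappa=I(\delta/n^2)/(4n)$. For $\sigma>0$ the claim follows from Eq. (2) and Lemma 2.

Now let $\sigma=0$. For every fixed scorer, $R_\sigma\to R$ and $\operatorname{dis}_\sigma\to\operatorname{dis}_0$ as $\sigma\downarrow0$. Integrating Eq. (2) gives
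$$R(f)-R(f+tf^*)\ge\liminf_{\sigma\downarrow0}\frac1{4n}\int_0^t\mathbb E\big[Wk(\Delta f+t'\Delta f^*)\big]\,dt'.\tag{10}$$

The pairs with $\Delta f=0$ contribute $\frac1{8n}\mathbb E[|\Delta\eta|\,1_{\Delta f=0}]$ to the right side, for every $t>0$. If this is positive, the difference quotient tends to infinity.

Otherwise $\operatorname{dis}_0(f+t'f^*)$ is continuous at $t'=0$. Fix a small $t$. For each $t'\le t$, Lemma 2 then applies to $f+t'f^*$ once $\sigma$ is small enough. By Fatou's lemma, the right side of Eq. (10) is at least $t\kappa/(\Lambda+t\operatorname{Lip}f^*)$. Divide by $t$ and let $t\downarrow0$. ∎

## D. Proof of Lemma 3

The ranking $\pi_z$ maximizes $F$, and $0\le L\le1$. This gives $0\le D\le1$ and $0\le\ell_\epsilon\le1$. It also gives $\ell_\epsilon\ge\ell_0$ for $\epsilon>0$, where $\ell_0(z)=L(\pi_z)$.

The scores are 1-homogeneous in $a$, and $F$ is linear in the scores. So $\langle a,g^a\rangle=-\operatorname{sign}(\epsilon)D$, which proves Eq. (4).

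For the remaining claims we divide the scores and $\epsilon$ by $\|a\|$. This changes neither $D$ nor the ramp loss. The scores become $z_i=f(x_i)+\sigma\xi_i$ with $|f|\le1$, and the perturbation becomes $h$. Let $\Gamma=\min_{i\ne j}|z_i-z_j|$. A union bound gives
$$\Pr(\Gamma\le t)\le n^2t/\sigma.\tag{11}$$

Rankings that agree on all pairs in $\mathcal P\times\mathcal N$ have the same $F$ and the same $L$. A ranking that disagrees with $\pi_z$ on such a pair loses at least $8\Gamma/n^2$ in $F$.

*Upper bounds.* If $\Gamma>n^2|h|/8$, no disagreement can pay off, so $D=0$ and $\ell_h=\ell_0$. By Eq. (11),
$$\Pr(D\ne0\text{ or }\ell_h\ne\ell_0)\le n^4|h|/\sigma.\tag{12}$$
This proves both upper bounds.

*Lower bound.* Put $t=\min\{\sigma,|h|/(4n^3)\}$, and consider the event
$$y_1=1,\qquad y_2=0,\qquad 0<\operatorname{sign}(h)(z_1-z_2)<t.$$
Partition $[-1,1]$ into at most $3/\sigma$ intervals of length at most $\sigma$. Both $\eta$ and $1-\eta$ are at least $\min\{\eta,1-\eta\}$. By Cauchy–Schwarz, the probability that $y_1=1$, $y_2=0$ and $f(x_1),f(x_2)$ share an interval is thus at least $\alpha^2\sigma/3$. For such inputs, the density of $z_1-z_2$ on $[-t,t]$ is at least $k(2\sigma)\ge1/(10\sigma)$. So the event has probability at least $\alpha^2t/30$.

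On this event there are two adjacent items with opposite labels and gap less than $t$, ordered so that swapping them increases $hL$. By (7), the swap gains at least $|h|n^{-3}$. It costs at most $2t<|h|n^{-3}$ in $F$. Hence $\pi_{\rm direct}$ disagrees with $\pi_z$ on some pair in $\mathcal P\times\mathcal N$, and $D\ge8\Gamma/(n^2|h|)$.

By Eq. (11), with probability at least $\alpha^2t/60$ the event occurs together with $\Gamma>\alpha^2\sigma t/(60n^2)$. Thus
$$\mathbb ED\ge\frac{\alpha^4\sigma t^2}{450\,n^4|h|},$$
which implies Eq. (5). ∎

## E. Proof of Theorem 2

Put $\delta'=\delta/(6n^3)$ and $M_0=I(\delta'/n^2)/(K+1)$.

### Step 1: a gradient bound for small $h$

We choose $\sigma_0$, and $h_0>0$ depending on $\sigma$, such that
$$0<h\le h_0\ \text{ and }\ R^*+\delta'\le R_\sigma(f)\le R^\dagger-\delta'\quad\Longrightarrow\quad\|\nabla J(w)\|\ge\frac{M_0}{8nK\|a\|}.\tag{13}$$
Under the premise, Lemmas 1 and 2 give $M:=\mathbb E[Wk(\Delta f)]\ge M_0$.

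Let $b=a/\|a\|$ and $\tilde f=\langle a^*,\psi(\cdot,v)\rangle$. Moving $a$ to $a+t\|a\|a^*$ turns the normalized scores $z_i=f(x_i)+\sigma\xi_i$ into $f(x_i)+t\tilde f(x_i)+\sigma\|b+ta^*\|\xi_i$. Differentiating the Gaussian density yields
$$\|a\|\langle\nabla_aJ,a^*\rangle=\mathbb E[\ell_h(z)\,\Xi],\qquad\Xi=\sum_i\Big(\frac{\tilde f(x_i)\xi_i}{\sigma}+\langle b,a^*\rangle(\xi_i^2-1)\Big).$$
Here $\mathbb E\,\Xi^2\le3nK^2/\sigma^2$. By Eq. (12) and Cauchy–Schwarz, replacing $\ell_h$ by $\ell_0$ changes the right side by at most $K\sqrt{3n^5h/\sigma^3}$. Replacing $\tilde f$ by $f^*$ changes it by at most $\sqrt n\,\zeta/\sigma$. What remains is
$$\frac d{dt}R_\sigma(f+tf^*)\Big|_{t=0}+\langle b,a^*\rangle\,\sigma\,\partial_\sigma R_\sigma(f).$$

The first term is at most $-M/(4n)$. For the second, $R_\sigma(f)$ depends only on $f/\sigma$. So Eq. (2) with $u=f$ gives
$$\sigma\,\partial_\sigma R_\sigma(f)=\mathbb E[\omega\,\Delta\eta\,\Delta f\,k(\Delta f)].$$
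For all real $t$ we have $|t|k(t)\le\sqrt{\sigma k(t)}\le1$. Also $\Delta\eta=0$ wherever $W=0$. Splitting according to whether $W<\tau$, for any $\tau>0$, we get
$$|\sigma\,\partial_\sigma R_\sigma(f)|\le\frac{n^2}4\Big(\Pr(0<W<\tau)+\sqrt{\sigma M/\tau}\Big).$$

Combining these bounds with $M\ge M_0$ and $\zeta\le\sigma\sigma_0$,
$$-\|a\|\langle\nabla_aJ,a^*\rangle\ge\frac M{4n}-\frac{Kn^2}4\Pr(0<W<\tau)-\frac{Kn^2M}4\sqrt{\frac{\sigma_0}{\tau M_0}}-\sqrt n\,\sigma_0-K\sqrt{\frac{3n^5h_0}{\sigma^3}}.$$
Choose $\tau$, then $\sigma_0\le1$, then $h_0$, so that each subtracted term is at most $M/(32n)$ whenever $M\ge M_0$. This proves Eq. (13).

We also require $n^4h_0/\sigma\le\delta'$. By Lemma 3, $J\le R_\sigma+\delta'$ whenever $h\le h_0$.

### Step 2: controlling the sampling noise

Let $r_t=\|a_t\|$, $J_t=J(w_t)$, and $\bar D_t=\mathbb E[D_t\mid w_t]$. Assume $\gamma\le1\le S$. In this step $C$ denotes polynomials in $n,K,1/\sigma,1/\epsilon,S$ that do not involve $\gamma$.

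The function $\ell_\epsilon$ is Lipschitz and the scores have a density, so $\mathbb E[g_t\mid w_t]=\nabla J(w_t)$. Since $\|\nabla_zF\|_1\le2$, the two parts of $g_t$ satisfy
$$\|g_t^a\|\le\frac4{|\epsilon|}\big(1+\max_i|\xi_i|\big),\qquad\|g_t^v\|\le\frac{4Kr_t}{|\epsilon|}.\tag{14}$$
With Eq. (4) this gives $\mathbb Er_t^2\le C$ and $\mathbb E\|g_t\|^2\le C$. Moreover $\langle a_t,a_{t+1}-a_t\rangle\ge0$. So $r_t$ is non-decreasing, and each segment $[a_t,a_{t+1}]$ lies in $\{\|a\|\ge1\}$.

On that set the first two derivatives of $J$ are bounded by $C$. Indeed, given the batch, $J$ is the integral of a $[0,1]$-valued function against a Gaussian of standard deviation $\sigma\|a\|$. For $j=1,2$, its $j$-th derivatives in the means and the standard deviation are at most $\operatorname{poly}(n)/(\sigma\|a\|)^j$. The first two derivatives of the means and the standard deviation in $w$ are at most $\operatorname{poly}(n,K)\|a\|$.

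It follows that
$$J_{t+1}\le J_t-\gamma\langle\nabla J(w_t),g_t\rangle+C\gamma^2\|g_t\|^2.$$
The martingales $\gamma\sum_t\langle\nabla J(w_t),g_t-\nabla J(w_t)\rangle$ and $\gamma\sum_t(D_t-\bar D_t)$ have second moment at most $C\gamma$ up to time $T$. The sum $\gamma^2\sum_t\|g_t\|^2$ has mean at most $C\gamma$.

Take $\gamma\le\gamma_0=\delta\delta'^2/C$. By the inequalities of Doob and Markov, with probability at least $1-\delta$ the following hold for all $t'\le t\le T$:
$$J_t\le J_{t'}-\gamma\sum_{t'\le j<t}\|\nabla J(w_j)\|^2+\delta',\qquad\Big|r_t^2-1-2\gamma\sum_{j<t}\bar D_j\Big|\le1.\tag{15}$$
We work on this event from now on.

### Step 3: the perturbation anneals itself

By Eq. (5), $c_1/r_t\le\bar D_t\le c_2/r_t$, where $c_1,c_2>0$ do not depend on $S$ or $\gamma$. Since $r_t$ is non-decreasing, Eq. (15) gives $r_t^2\ge2c_1\gamma t/r_t$. That is,
$$r_t\ge(2c_1\gamma t)^{1/3}.$$
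Substituting this into the upper bound in Eq. (15) gives $r_T^2\le c_3S^{2/3}$, with $c_3$ independent of $S$ and $\gamma$.

If $S\ge\epsilon^3/(c_1h_0^3)$, then $h_t\le h_0$ for all $t\ge T/2$.

### Step 4: conclusion

By Eqs. (6) and (15), $R_\sigma(f_t)\le J_t\le R^\dagger-\delta'$ for all $t$.

Suppose that $J_t\ge R^*+2\delta'$ for all $T/2\le t<T$. Then Eq. (13) applies at all these steps, and Eq. (15) gives
$$0\le J_T\le1+\delta'-\frac S3\cdot\frac{M_0^2}{(8nK)^2\,c_3S^{2/3}}.$$
This is false for large $S$, which determines $S_0$.

So some $J_t$ is below $R^*+2\delta'$, and Eq. (15) gives $R_\sigma(f_T)\le J_T\le R^*+3\delta'$.

A pair that $f_T$ misorders or ties is misordered with probability at least $\frac12$ under noise. Hence $e_0\le2e_\sigma$, and Eq. (1) gives
$$R(f_T)-R^*\le2n^3\big(R_\sigma(f_T)-R^*\big)\le\delta.$$

Every threshold above is polynomial in $n,K,1/\delta,1/M_0,1/\tau$ and, apart from $\sigma_0$, in $1/\alpha,1/\sigma,\epsilon,1/\epsilon$. In case (c), $1/M_0$ is polynomial by Lemma 2. So is $1/\tau$, because $\Pr(W<\tau)\le2\sqrt{\tau/\lambda}$. ∎

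## F. Proof of Corollary 1

Let $a^*_j=\beta(v_j)/\sqrt m$, with the $v_j$ taken at initialization. Then $\mathbb E\|a^*\|^2=\mathbb E\beta^2$, and the expected squared $L^2(\mu)$ distance between $\langle a^*,\psi\rangle$ and $f^*$ is at most $\mathbb E\beta^2/m$.

By Markov's inequality, with probability at least $1-\delta$, both $\|a^*\|$ and $m^{-1}\sum_j\|v_j\|^2$ are $O(1)$ and this distance is $O(m^{-1/2})$. The implied constants do not depend on $m$.

Let $1\le\varrho\le\sqrt m$. Within distance $2\varrho$ of the initial hidden weights, the network assumption then holds with $\zeta=O(\varrho/\sqrt m)$ and with $K$ independent of $m$ and $\varrho$.

Compose $\psi$ with a smooth map of $v$ into this ball that is the identity on the concentric ball of radius $\varrho$. Its first two derivatives can be bounded by absolute constants. The modified network satisfies the assumption for all $v$, after $K$ is multiplied by a constant.

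Fix $\sigma,S,\gamma$ from Theorem 2 for this $K$. By Step 2 of Section E, the expected path length of the iterates is at most $C$. With $\varrho=C/\delta$, they stay in the inner ball with probability at least $1-\delta$, and there the two networks coincide. Finally, take $m$ so large that $m\ge\varrho^2$ and $\zeta\le\sigma\sigma_0$. ∎

## G. Proof of Theorem 3

The Gaussian term in $g^a$ ensures that $a_t\ne0$ almost surely. Let $t$ be uniform on $\{0,\dots,T-1\}$. Expectations below include the average over $t$.

### Step 1: the output layer collapses

By Eq. (14), we may take $\gamma$ so small that $\gamma^2\sum_{j<T}\mathbb E\|g_j^a\|^2\le1$. Summing Eq. (4) then gives
$$\mathbb Er_j^2\le2\quad\text{for all }j\le T,\qquad\mathbb ED_t\le1/S.$$
Fix $\varrho\in(0,1)$. The first bound gives $\Pr(r_t>1/\varrho)\le2\varrho^2$. The second, together with Eq. (5), gives $\Pr(\varrho\le r_t\le1/\varrho)\to0$ as $S\to\infty$. Hence $r_t\to0$ in probability.

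### Step 2: the update becomes the perceptron update

With probability $1-o(1)$, all scores in Eq. (3) satisfy $|z_i|\le|\epsilon|/(8n^3)$. Then $F$ varies by at most $|\epsilon|/(2n^3)$ across rankings. By (7), every non-zero loss is at least $n^{-3}$. So $\pi_{\rm direct}$ puts all positives first, and
$$\frac{|\epsilon|}2\langle g_t^a,a^*\rangle=\frac1{|\mathcal P||\mathcal N|}\sum_{i\in\mathcal P,\,j\in\mathcal N}1[z_j>z_i]\,(u_j-u_i),\qquad u_i=\langle\nabla_az_i,a^*\rangle.\tag{16}$$
Both sides are always bounded by $2K(1+\max_i|\xi_i|)$ in absolute value. Their expectations therefore differ by $o(1)$.

### Step 3: the ranking cannot stay near the optimum

The left side of Eq. (16) telescopes. Its expectation is
$$\frac{|\epsilon|}{2S}\langle a_0-\mathbb Ea_T,a^*\rangle=o(1).$$
On the right side, replacing $u_i$ by $f^*(x_i)$ changes the expectation by at most $2\sqrt n(\zeta+K\sigma)$. After this replacement, the conditional expectation given $w_t$ is $BQ_t$, where
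$$B=\frac{\Pr(\mathcal P\ne\emptyset,\ \mathcal N\ne\emptyset)}{\mathbb E\eta\,(1-\mathbb E\eta)}\ge2,\qquad Q_t=\mathbb E_{x,x'}\big[\eta(x)(1-\eta(x'))(-\Delta f^*)(1-s_t)\big],$$
and $s_t$ is the function $s$ for $f_t$.

In cases (a) and (c), $\eta$ has no atoms. For the Bayes order, the value of $Q_t$ would therefore be
$$A=\mathbb E\big[\eta(x)(1-\eta(x'))(-\Delta f^*)_+\big]>0,$$
and in general $|Q_t-A|\le2K\operatorname{dis}_\sigma(f_t)$.

Set $\sigma_1=A/(4\sqrt n(1+K))$. For large $S$ we obtain $\mathbb EQ_t\le A/2$, and hence
$$\mathbb E\operatorname{dis}_\sigma(f_t)\ge\frac A{4K}.$$

Choose $\vartheta>0$ with $\Pr(0<\Delta\eta<\vartheta)\le A/(16K)$. Since $\Pr(\Omega)=\frac12$,
$$\mathbb E\,e_\sigma(f_t)\ge\vartheta\Big(\frac12\,\mathbb E\operatorname{dis}_\sigma(f_t)-\frac A{16K}\Big)\ge\frac{\vartheta A}{16K}.$$
By Eq. (1), the theorem holds with $c_0=\vartheta A/(32nK)$. ∎
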